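# Nonparametric Mixture Models with Known Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $m$ arbitrary probability measures can be identified from groups of $2m-1$ observations that share a component. Groups of $\lceil (2m-1)/(k-1)\rceil$ suffice if every $k$ components are linearly independent. The examples showing that these bounds are tight choose their own mixing weights. We ask how far the bounds drop when the weights are fixed and known, and find that the answer depends on the parity of $k$. For odd $k$ no weight vector lowers the bound. For even $k$ the bound drops only if the smallest weight is repeated often enough, and we find the exact group size whenever all weights are integer multiples of the smallest. In particular, equal weights and even $k\ge4$ require exactly $\lfloor 2m/k\rfloor+1$ observations per group. With no assumption on the components, we find the exact group size for every weight vector and show that it is NP-hard to compute. The proofs translate pairs of indistinguishable mixtures into real rational functions with prescribed residues.

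## 1. Introduction

A finite mixture $\mathscr P=\sum_{i=1}^m w_i\delta_{\mu_i}$ is specified by its components $\mu_i$, which are probability measures, and by its weights $w_i$. In the grouped sample setting, a component is drawn from $\mathscr P$ and we observe $n$ independent draws from that component. Vandermeulen and Scott [16] proved that $n=2m-1$ identifies $\mathscr P$ whatever its components are, and that $n=2m-2$ does not.

Their counterexample fixes $2m$ components and then solves for the weights, so it says nothing about any weight vector given in advance. Yet the weights may be known, for instance when the proportions are set by design and only the labels are lost. This knowledge can matter. With equal weights, Newton's identities reduce the group size from $2m-1$ to $m$. One might expect a similar saving for other weights, since $m-1$ parameters have been removed.

We show that such savings are exceptional. Suppose that every $k$ components are linearly independent, where $k=2$ is no assumption at all. For almost every weight vector, knowing it does not save a single observation. For odd $k$ this holds for every weight vector. For even $k$, equal weights reduce the group size from about $2m/(k-1)$ to about $2m/k$, and no weights do better by more than one observation. Parity enters because a real polynomial of odd degree has a real root.

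Sections 2 and 3 cover earlier work and definitions. The results are stated in Section 4, and they are proved in Section 6 with the tools of Section 5. Section 7 specializes them to multinomial mixtures, and Section 8 describes what remains open.

## 2. Previous Work

The value $2m-1$ appears for binomial mixtures in [14], for topic models in [13], and for arbitrary sample spaces in [16]. Vandermeulen and Saitenmacher [15] used Kruskal's theorem [8] to prove that $(k-1)n\ge 2m-1$ suffices when every $k$ components are linearly independent. They also showed that this condition is sharp. Their examples are built from those of [16] and inherit their weights.

Earlier results on known weights treat special cases. Hundrieser, Manole, Litskevich and Munk [5] use the fact that $m$ moments determine a uniform measure on $m$ points, and derive minimax rates for such measures. Manole and Ho [10] show that balanced and unbalanced weights give different rates for two Gaussian components. For integer weights and *complex* locations in one variable, Zannier [17] determined how many moments can agree. The real problem has a different answer. With weights proportional to $(1,1,1,1,10)$, the first eight moments can agree over $\mathbb C$, but only the first five over $\mathbb R$. We know of no earlier result that combines prescribed weights with independence assumptions.

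Several of our techniques are borrowed. Lemma 5.3 is a relative of Castelnuovo's lemma, which was applied to the case $n=4$, $m=2k-1$ in [1]. Its proof uses the splitting theorem of Lovitz and Petrov [9] and is in the spirit of work on products of linear codes [11]. The graph in the proof of Lemma 5.5 is a variant of the nets of Eremenko and Gabrielov [2]. Our constructions combine Pinkus's proof [12] of the Hobby–Rice theorem [4], classical counts of sign changes [6], and a real version of the gluing of differentials along simple poles (see [3]).

## 3. Problem Setup

We use the notation of [16]. For $\mathscr P=\sum_i w_i\delta_{\mu_i}$, the law of a group of $n$ observations is
$$V_n(\mathscr P)=\sum_{i=1}^m w_i\mu_i^{\times n}.$$
As in [15], a sequence of vectors or measures is *$k$-independent* if any $k$ of its terms are linearly independent. Distinct probability measures are always $2$-independent. Throughout, $2\le k\le m$, and $w=(w_1,\dots,w_m)$ has positive entries that sum to one.

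**Definition 3.1.** Let $n_k(w)$ be the least $n$ such that, on every measurable space, $V_n$ is injective on the set of mixtures $\sum_i w_i\delta_{\mu_i}$ with $k$-independent components.

Since $V_n$ is a marginal of $V_{n+1}$, injectivity holds exactly when $n\ge n_k(w)$. By [15, Theorem 4.1],
$$n_k(w)\le B(m,k):=\left\lceil\frac{2m-1}{k-1}\right\rceil .\tag{1}$$

Two features of the weights will matter. Both are defined for any list of positive numbers and are unchanged by scaling.

**Definition 3.2.** Let $s(w)$ be the number of entries of $w$ that are strictly larger than the smallest entry.

**Definition 3.3.** Arrange the $2m$ numbers $w_1,\dots,w_m,-w_1,\dots,-w_m$ in some order and count the sign changes of the partial sums, ignoring zeros. Let $\kappa(w)$ be one more than the largest count over all orders.

The last partial sum is zero, so $\kappa(w)\le 2m-1$.

## 4. Main Results

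We begin with two lower bounds.

**Theorem 4.1.** *If $k$ is odd, then $n_k(w)=B(m,k)$ for every $w$.*

**Theorem 4.2.** *If $k$ is even, then for every $w$,*
$$n_k(w)\ \ge\ \min\left\{B(m,k),\ \left\lceil\frac{2(m+s(w))}{k}\right\rceil\right\}.\tag{2}$$

The right side of (2) equals $B(m,k)$ as soon as $2(k-1)s(w)\ge 2m-k$. This includes every $w$ whose smallest entry is unique. For each such $w$, the bounds of [15, 16] remain sharp when $w$ is known.

The next two theorems show that Theorem 4.2 is sharp. They also give weights for which identifiability holds beyond Kruskal's bound.

**Theorem 4.3.** *Let $k$ be even. If the weights are integer multiples of the smallest weight and are not all equal, then equality holds in (2).*

**Theorem 4.4.** *If $k\ge4$ is even and the weights are equal, then $n_k(w)=\lfloor 2m/k\rfloor+1$.*

For even $k$, every value from $\lfloor 2m/k\rfloor+1$ to $B(m,k)$ therefore occurs. The table shows the group sizes for $m=60$.

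| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Unknown weights [15, 16] | 119 | 60 | 40 | 30 | 24 | 20 |
| Known weights, unique smallest | 119 | 60 | 40 | 30 | 24 | 20 |
| Equal weights | 60 | 60 | 31 | 30 | 21 | 20 |

Taking $k=m$ shows that the three observations used in [16] for linearly independent components are needed for every $w$ when $m\ge3$.

With no assumption on the components, we can treat all weight vectors.

**Theorem 4.5.** *For every $w$, $n_2(w)=\kappa(w)$.*

Unless $\mathrm P=\mathrm{NP}$, the maximum over orders in this formula cannot be replaced by an efficiently computable expression.

**Theorem 4.6.** *For rational $w$ given in binary, it is NP-complete to decide whether $n_2(w)=2m-1$.*

## 5. Tensor Relations and Rational Functions

This section states the lemmas we need. Lemmas 5.3, 5.5 and 5.8 are proved in Section 6, and the others in the appendix.

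### 5.1. Relations Between Tensor Powers

The problem reduces to one in $\mathbb R^k$.

**Lemma 5.1.** *We have $n<n_k(w)$ if and only if there are a linear form $\lambda$ on $\mathbb R^k$ and $k$-independent sequences $a_1,\dots,a_m$ and $b_1,\dots,b_m$ in $\{\lambda=1\}$ such that*
$$\sum_i w_i\delta_{a_i}\ne\sum_i w_i\delta_{b_i},\qquad \sum_i w_ia_i^{\otimes n}=\sum_i w_ib_i^{\otimes n}.$$
*In that case injectivity already fails on a sample space with $k$ points.*

Call a nonempty set $Z\subset\{\lambda=1\}$ *admissible* if it is covered by two $k$-independent sequences of length $m$. A *relation of degree $e$* is a function $c:Z\to\mathbb C$ with $\sum_z c(z)z^{\otimes e}=0$. Equivalently, $\sum_z c(z)f(z)=0$ for every form $f$ of degree $e$. Multiplying such a relation by a form of degree $j\le e$ gives a relation of degree $e-j$.

**Lemma 5.2.** *On an admissible set, the support of a nonzero relation of degree $e\ge3$ spans $\mathbb R^k$ and has at least $(k-1)e+2$ points.*

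For a real polynomial $g$ of degree $k-1$, define the rational normal curve
$$\gamma_g(t)=\frac{(1,t,\dots,t^{k-1})}{g(t)}.$$
It lies in $\{\lambda=1\}$, where $\lambda$ has the coefficients of $g$. Its values at any $k$ distinct points are linearly independent. The next lemma says that every short relation lives on such a curve.

**Lemma 5.3.** *Let $k\ge3$ and $n\ge4$. Suppose that an admissible set $Z$ with $|Z|<kn$ is the support of a real relation of degree $n$. Then, after a real linear change of coordinates, there are a real polynomial $g$ of degree $k-1$ and distinct reals $t_z$ with $z=\gamma_g(t_z)$ for all $z\in Z$.*

### 5.2. Zeros of Signed Measures

Let $\sigma=\sum_{\alpha=1}^N c_\alpha\delta_{t_\alpha}$, where the $t_\alpha$ are distinct reals and the $c_\alpha$ are nonzero reals that sum to zero. Write
$$\sum_\alpha\frac{c_\alpha}{t-t_\alpha}=\frac{P(t)}{\prod_\alpha(t-t_\alpha)},\qquad \deg P\le N-2.$$
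The *zeros of $\sigma$* are the complex roots of $P$, together with a zero of order $N-2-\deg P$ at infinity. Counted with their orders, there are $N-2$ of them. By Taylor expansion, a finite point $\tau$ outside the support is a zero of order at least $r$ if and only if
$$\int (t-\tau)^{-e}\,d\sigma(t)=0\qquad(1\le e\le r).\tag{3}$$

**Lemma 5.4.** *Suppose that $g$ has no root in the support of $\sigma$. Then $\int\gamma_g^{\otimes n}d\sigma=0$ if and only if each complex root of $g$, of multiplicity $r$, is a zero of $\sigma$ of order at least $nr$.*

When the masses are integers and most are $\pm1$, a real zero of high order forces further zeros.

**Lemma 5.5.** *Suppose that the $c_\alpha$ are integers and that at most $h$ of them satisfy $|c_\alpha|\ge2$. If $\sigma$ has a real zero of order $r\ge2$, then it has at least $r-h$ simple zeros.*

### 5.3. Some Constructions with Prescribed Weights

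For a list $w$ of $m$ positive numbers, a *$w$-configuration* is a signed measure $\sum_i w_i(\delta_{x_i}-\delta_{y_i})$ on $\mathbb R$ whose $2m$ points are distinct. We write $\mathrm i=\sqrt{-1}$.

**Lemma 5.6.** *There is a $w$-configuration with zeros of order $m-1$ at $\pm\mathrm i$.*

**Lemma 5.7.** *There is a $w$-configuration $\sigma$ with $\int t^e\,d\sigma=0$ for $0\le e<\kappa(w)$.*

These two constructions can be combined.

**Lemma 5.8.** *Let $n,q\ge1$. Suppose that deleting $q$ entries from $w$ leaves a list $w'$ with $\kappa(w')>n$. Then some $w$-configuration has a finite real zero of order at least $n$ and zeros of order at least $q$ at $\pm\mathrm i$.*

**Lemma 5.9.** *We have $\kappa(w)\ge m+s(w)$, with equality if all entries are integer multiples of the smallest.*

## 6. Proofs of Theorems

We will use the substitution $t=\tan(\theta/2)$, under which
$$(t-\mathrm i)^{-1}=\tfrac{\mathrm i}{2}\left(1+e^{-\mathrm i\theta}\right).\tag{4}$$

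**Proof of Theorem 4.1.** Write $k=2j+1$ and let $n<B(m,k)$, so that $jn\le m-1$. Take the configuration of Lemma 5.6 and $g=(1+t^2)^j$. By Lemma 5.4, the vectors $a_i=\gamma_g(x_i)$ and $b_i=\gamma_g(y_i)$ satisfy the conditions of Lemma 5.1. Hence $n<n_k(w)$, and (1) completes the proof. ∎

**Proof of Theorem 4.2.** For $k=2$, apply Lemma 5.1 to the vectors $(1,x_i)$ and $(1,y_i)$ from Lemma 5.7. With Lemma 5.9 this gives
$$n_2(w)\ge\kappa(w)\ge m+s(w).\tag{5}$$

Now let $k=2j+2$ with $j\ge1$, and put $s=s(w)$. Let $n\ge1$ be smaller than the right side of (2). Then
$$(2j+1)n\le 2m-2,\qquad (j+1)n\le m+s-1.$$
With $m'=m-jn$, these inequalities read $2m'-1>n$ and $m'+s>n$.

Form a sublist $w'$ of length $m'$ by taking $s'=\min(s,m'-1)$ of the larger weights and $m'-s'$ copies of the smallest. This is possible because $1\le m'-s'\le m-s$. Lemma 5.9 gives $\kappa(w')\ge m'+s'>n$.

By Lemma 5.8 with $q=jn$, some $w$-configuration has a real zero $\tau$ of order at least $n$ and zeros of order at least $jn$ at $\pm\mathrm i$. Lemmas 5.4 and 5.1, with $g=(t-\tau)(1+t^2)^j$, give $n<n_k(w)$. ∎

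**Proof of Lemma 5.8.** We replace one atom of a configuration from Lemma 5.6 by a small inverted copy of a configuration from Lemma 5.7. Fix an entry $a$ of $w'$, and let $m'=m-q$.

Apply Lemma 5.6 to the $q$ deleted weights together with an extra copy of $a$. Let $p$ be the location of the extra mass $+a$. Denote the other $2q+1$ masses by $c_\alpha$ and their locations by $x_\alpha$. Then
$$\sum_\alpha c_\alpha(x_\alpha-\mathrm i)^{-e}+a(p-\mathrm i)^{-e}=0\qquad(1\le e\le q).$$

Next apply Lemma 5.7 to $w'$. Translate the configuration so that an atom of mass $-a$ sits at $0$, discard that atom, and apply $t\mapsto1/t$. This leaves $2m'-1$ masses $d_\beta$ at distinct nonzero points $y_\beta$, with
$$\sum_\beta d_\beta=a,\qquad \sum_\beta d_\beta y_\beta^{-e}=0\quad(1\le e\le n).$$

The masses of
$$\sigma=\sum_\alpha c_\alpha\delta_{x_\alpha}+\sum_\beta d_\beta\delta_{p+\varepsilon y_\beta}$$
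are exactly $\pm w_1,\dots,\pm w_m$. We now let the $x_\alpha$ and $y_\beta$ vary. By (3), for small $\varepsilon\ne0$ the required zeros occur at $p$ and $\pm\mathrm i$ provided that
$$\sum_\beta d_\beta y_\beta^{-e}+\varepsilon^e\sum_\alpha c_\alpha(x_\alpha-p)^{-e}=0\qquad(1\le e\le n),\tag{6}$$
$$\sum_\alpha c_\alpha(x_\alpha-\mathrm i)^{-e}+\sum_\beta d_\beta(p+\varepsilon y_\beta-\mathrm i)^{-e}=0\qquad(1\le e\le q).\tag{7}$$
At $\varepsilon=0$ the starting values solve these $n+2q$ real equations. There (6) involves only $y$ and (7) involves only $x$, so it suffices to check their Jacobians separately.

The Jacobian of (6) is a rescaled Vandermonde matrix. It has rank $n$, because $2m'-1\ge\kappa(w')>n$.

Suppose that the real Jacobian of (7) had rank less than $2q$. Then some function
$$F(t)=\operatorname{Re}\sum_{e=1}^q\zeta_e(t-\mathrm i)^{-e},\qquad \zeta\in\mathbb C^q\setminus\{0\},$$
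would satisfy $F'(x_\alpha)=0$ at all $2q+1$ points. By (4), $F$ is a nonconstant trigonometric polynomial of degree at most $q$ in $\theta$. It has at most $2q$ critical points, a contradiction.

The implicit function theorem now gives solutions for small $\varepsilon\neq0$ that tend to the starting values as $\varepsilon\to0$. For small enough $\varepsilon$, the $2m$ locations are distinct and differ from $p$. ∎

**Proof of Theorems 4.3 and 4.4.** For $k=2$, Theorem 4.3 follows from Lemma 5.9 and Theorem 4.5, which is proved independently below. So let $k\ge4$ be even, let all weights be integer multiples of the smallest weight $w_{\min}$, and put $s=s(w)$.

*Upper bound.* We claim that $n\ge n_k(w)$ whenever
$$kn\ge 2m+2\max(s,1).\tag{8}$$
Suppose otherwise, and take $a_i,b_i$ from Lemma 5.1. Let $Z$ be the support of
$$c=\sum_i\frac{w_i}{w_{\min}}(\delta_{a_i}-\delta_{b_i}).$$
Then $Z$ is admissible and $|Z|\le2m\le kn-2$. The function $c$ is an integer-valued relation of degree $n$. A point with $|c(z)|\ge2$ must carry one of the larger weights in one of the mixtures, so there are at most $2s$ such points.

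Since $m\ge k$, (8) forces $n\ge3$. If $n=3$, Lemma 5.2 gives $|Z|\ge3k-1$, a contradiction. Thus $n\ge4$ and Lemma 5.3 applies. Put $\sigma=\sum_zc(z)\delta_{t_z}$.

By Lemma 5.4, the roots of $g$ account for at least $(k-1)n$ zeros of $\sigma$, and none of them is simple. The degree $k-1$ of $g$ is odd, so one of these roots is real. Lemma 5.5 then supplies at least $n-2s$ simple zeros. Counting all the zeros gives
$$2m-2\ge|Z|-2\ge(k-1)n+n-2s,$$
which contradicts (8).

Together with (1) and Theorem 4.2, the claim proves Theorem 4.3. It also gives the upper bound in Theorem 4.4, since $\lceil(2m+2)/k\rceil=\lfloor2m/k\rfloor+1$ for even $k$.

*Lower bound for equal weights.* Let $k=2j$ and $jn\le m$. Define
$$\eta(\theta)=\big(1,\cos\theta,\sin\theta,\dots,\cos(j-1)\theta,\sin(j-1)\theta,\cos j\theta\big)\in\mathbb R^k.$$
Put $\theta_i=1+2\pi i/m$, $a_i=\eta(\theta_i)$ and $b_i=\eta(-\theta_i)$. These $2m$ vectors are distinct, because $j\ge2$ and $\pi$ is irrational.

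Every entry of $\eta(\theta)^{\otimes n}$ other than $\cos^n j\theta$ is a trigonometric polynomial of degree less than $m$. Its average over any regular $m$-gon is its constant term. The remaining entry is an even function of $\theta$. Hence $\sum_i a_i^{\otimes n}=\sum_i b_i^{\otimes n}$.

It remains to check $k$-independence. Suppose that the values of $\eta$ at $k$ distinct angles are dependent. Then a nonzero function $T=T_0+\beta\cos j\theta$, with $T_0$ of degree less than $j$, vanishes at these angles. A nonzero $T_0$ has at most $k-2$ roots, so $\beta\neq0$. Thus $e^{\mathrm ij\theta}T$ is a polynomial of degree $k$ in $e^{\mathrm i\theta}$ with equal leading and constant coefficients. Its roots have product one, so the angles sum to a multiple of $2\pi$. But any $k$ of the $\theta_i$ sum to $k$ plus a rational multiple of $\pi$. So both sequences are $k$-independent, and Lemma 5.1 gives $n<n_k(w)$. ∎

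**Proof of Lemma 5.3.** Let $c$ be the relation. Let $C_j\subset\mathbb R^Z$ consist of the restrictions of real forms of degree $j$, and put $h_j=\dim C_j$. Since $\lambda=1$ on $Z$, we have $1\in C_1$ and $C_j\subset C_{j+1}$. By Lemma 5.2, $h_1=k$, so we may identify $C_1$ with the space of linear forms. A product of two subspaces will mean the span of their pointwise products.

*Step 1: a degree with slow growth.* The spaces $cC_j$ and $C_{n-j}$ are orthogonal, so
$$h_{\lfloor n/2\rfloor}+h_{\lceil n/2\rceil}\le|Z|<kn.$$
Hence there is a $j$ with $1\le j\le\lceil n/2\rceil-1$ and $h_{j+1}\le h_j+k-1$.

We have $n-j\ge3$. If $f\neq0$ lies in the complexification of $C_j$, then $cf$ is a nonzero relation of degree $n-j$. Its support spans $\mathbb R^k$ by Lemma 5.2, so
$$\ell f\ne0\quad\text{for every nonzero complex linear form }\ell.\tag{9}$$

*Step 2: reduction to two functions.* The space $U=C_j$ satisfies
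$$\dim C_1U\le\dim U+k-1.$$
Choose a point of $Z$ at which some element of $U$ is nonzero, and pass to the subspace of $U$ that vanishes there. This lowers $\dim U$ by one. It lowers $\dim C_1U$ by at least one, because $U\subset C_1U$. So the inequality is preserved. Repeating, we obtain independent $u,v\in C_j$ with $\dim(C_1u+C_1v)\le k+1$.

*Step 3: the curve.* By (9), both $C_1u$ and $C_1v$ have dimension $k$. Therefore $W=\{\ell\in C_1:\ell v\in C_1u\}$ has dimension at least $k-1$. Define a linear map $\Theta:W\to C_1$ by $(\Theta\ell)u=\ell v$.

No nonzero subspace of $W$ is invariant under $\Theta$. Otherwise there would be a complex eigenvector, $\Theta\ell=\zeta\ell$, and $\ell(\zeta u-v)=0$ would contradict (9). In particular $W$ is a hyperplane.

Extend $\Theta$ linearly to $C_1$. By solving $k-1$ linear equations, choose $\ell_0\neq0$ such that $\ell_i=\Theta^i\ell_0$ lies in $W$ for $0\le i\le k-2$. The forms $\ell_0,\dots,\ell_{k-1}$ are a basis, since a first dependence among them would produce an invariant subspace of $W$. They satisfy $\ell_{i+1}u=\ell_iv$ for $0\le i\le k-2$.

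Let $X\subset\mathbb R^k$ be the set on which all $2\times2$ minors of
$$\begin{pmatrix}\ell_0&\cdots&\ell_{k-2}\\ \ell_1&\cdots&\ell_{k-1}\end{pmatrix}$$
vanish. In the coordinates $\ell_i$, it consists of the multiples of the vectors $(x^{k-1},x^{k-2}y,\dots,y^{k-1})$. It contains the support $Y$ of $u$. Lemma 5.2, applied to $cu$, gives $|Y|\ge(k-1)(n-j)+2$.

*Step 4: the curve contains $Z$.* Let $Q$ be one of the minors. It vanishes on $Y$, and we show that it vanishes on $Z$.

If $n=4$, then $j=1$ and $h_2\le2k-1$. Quadratic forms restrict on $X$ to all binary forms of degree $2k-2$, and $|Y|>2k-2$. So the restriction map $C_2\to\mathbb R^Y$ has rank $2k-1$ and is injective. Hence $Q=0$ on $Z$.

If $n\ge5$ and $Q$ does not vanish on $Z$, then $cQ$ is a nonzero relation of degree $n-2\ge3$ supported outside $Y$. Using Lemma 5.2, $j\le(n-1)/2$ and $k\ge3$, we get
$$|Z|\ge(k-1)(2n-2-j)+4\ge(k-1)n+\frac{(k-1)(n-3)}2+4>kn,$$
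a contradiction.

Thus $Z\subset X$. On $X$, the form $\lambda$ gives a nonzero binary form of degree $k-1$. An invertible real linear substitution in $(x,y)$ induces a linear change of coordinates in $\mathbb R^k$. Choose one so that $(0,1)$ is neither a root of this form nor the parameter of a point of $Z$. Then $g(t)=\lambda(1,t,\dots,t^{k-1})$ has degree $k-1$, and each $z\in Z$ is a multiple of some $(1,t_z,\dots,t_z^{k-1})$. The condition $\lambda(z)=1$ gives $z=\gamma_g(t_z)$. ∎

**Proof of Lemma 5.5.** Let $\tau$ be the real zero, let $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$, and let $\mathbb H$ be the open upper half-plane. Consider the real rational function
$$R(t)=\prod_\alpha(t-t_\alpha)^{c_\alpha},\qquad \frac{R'}{R}=\sum_\alpha\frac{c_\alpha}{t-t_\alpha}.$$
Its local degree at $t_\alpha$ is $|c_\alpha|$. At any other point of the Riemann sphere, its local degree is one more than the order of that point as a zero of $\sigma$.

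The set $G=R^{-1}(\widehat{\mathbb R})$ is a finite graph, and $2d$ arcs meet at each of its points of local degree $d$. If the point lies on $\widehat{\mathbb R}$, two of these arcs run along $\widehat{\mathbb R}$. By symmetry, exactly $d-1$ of the others enter $\mathbb H$.

Let $\psi(t)=\sum_\alpha c_\alpha\arg(t-t_\alpha)$, with arguments in $[0,\pi]$. This branch of $\arg R$ is bounded, harmonic and nonconstant on $\mathbb H$. It extends continuously to $\widehat{\mathbb R}\setminus\{t_\alpha\}$, including $\infty$ because $\sum c_\alpha=0$. Moreover $G\cap\mathbb H$ is the part of $\mathbb H$ where $\psi\in\pi\mathbb Z$, and $\psi(\tau)\in\pi\mathbb Z$.

Let $\Gamma$ be the closure in the sphere of $\{t\in\mathbb H:\psi(t)=\psi(\tau)\}$. It is a subgraph of $G$, and its points are of three kinds.

- A point of $\Gamma$ in $\mathbb H$ has degree at least two.
- A point of $\Gamma$ in $\widehat{\mathbb R}\setminus\{t_\alpha\}$ has degree equal to its order as a zero of $\sigma$.
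- A point $t_\alpha$ can belong to $\Gamma$ only if $|c_\alpha|\ge2$.

Suppose that $\Gamma$ contained a Jordan curve. One of its two complementary domains would miss the open lower half-plane, and so would lie in $\mathbb H$. On that domain the bounded harmonic function $\psi-\psi(\tau)$ has boundary value zero except at finitely many points. By Lindelöf's maximum principle it vanishes identically, a contradiction.

So $\Gamma$ is a finite forest. The tree containing $\tau$ has a vertex of degree $r$, and hence at least $r$ leaves. Each leaf is either a simple zero of $\sigma$ or one of the at most $h$ points $t_\alpha$ with $|c_\alpha|\ge2$. ∎

**Proof of Theorem 4.5.** The lower bound is (5). Suppose that $\kappa(w)<n_2(w)$. Lemma 5.1 gives a nonzero signed measure $\sigma=\sum_iw_i(\delta_{x_i}-\delta_{y_i})$ on $\mathbb R$ that annihilates all polynomials of degree at most $\kappa(w)$.

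List the $2m$ masses in order of location, breaking ties arbitrarily. The function $H(t)=\sigma((-\infty,t])$ is a nonzero step function with compact support. Its successive nonzero values form a subsequence of the partial sums, so it changes sign at most $\kappa(w)-1$ times. The monic polynomial $f$ with one root at each sign change satisfies $\int Hf\,dt\ne0$. An antiderivative $F$ of $f$ has degree at most $\kappa(w)$, and $\int F\,d\sigma=-\int Hf\,dt\neq0$. This is a contradiction. ∎

**Proof of Theorem 4.6.** By Theorem 4.5, $n_2(w)=2m-1$ if and only if some order has its first $2m-1$ partial sums nonzero and alternating in sign. So the problem is in NP.

We reduce from PARTITION [7], which asks whether positive integers $a_1,\dots,a_p$ admit signs with $\sum\pm a_i=0$. Put
$$K=1+2\sum_i a_i,\qquad y_i^\pm=4^iK\pm a_i,\qquad y_0=K\sum_{i=1}^p4^i,\qquad L=40y_0.$$
Take weights proportional to the following integers: two copies of $2$, the $2p$ numbers $L+10y_i^\pm$, the number $L+10y_0+1$, and $p-1$ copies of $L$.

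Suppose that an alternating order exists. One of the four steps $\pm2$ is neither first nor last, so it moves between $-1$ and $1$. Thus some combination of the listed integers with coefficients in $\{-1,0,1\}$ equals $1$. Let $\epsilon_0$ and $\epsilon_i^\pm$ be the coefficients of $L+10y_0+1$ and $L+10y_i^\pm$. Parity forces $\epsilon_0\ne0$. The equation has the form $ML+10Y=\rho$, where $M$ is an integer, $|\rho|\le6$, $|Y|\le3y_0$, and
$$Y=K\sum_i4^i(\epsilon_0+\epsilon_i^++\epsilon_i^-)+\sum_i(\epsilon_i^+-\epsilon_i^-)a_i.$$
Hence $M=Y=0$. The second sum is smaller than $K$ in absolute value, so both sums vanish. Reducing the first sum modulo successive powers of $4$ gives $\epsilon_i^++\epsilon_i^-=-\epsilon_0$ for every $i$. Therefore $\epsilon_i^+-\epsilon_i^-=\pm1$, and the second sum gives a partition.

Conversely, a partition gives $y_i\in\{y_i^+,y_i^-\}$ with $\sum_{i=1}^p y_i=y_0$. Let $v_i=L+10y_i$, $u_1=L+10y_0+1$ and $u_2=\dots=u_p=L$. Begin with
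$$+v_1,-u_1,\dots,+v_p,-u_p.$$
The partial sums alternate and end at $-1$. Continue with $+v,-v$ for each unused entry $v$, which preserves alternation because $v\ge2$. Finish with $+u_p,-v_p,\dots,+u_1,-v_1$, which retraces the initial partial sums back to zero. ∎

## 7. Multinomial Mixtures with Known Weights

On a finite sample space, the law of a group and the law of its vector of counts determine each other [16, Lemma 7.1]. By Lemma 5.1, all of our lower bounds are attained on $k$ points. This gives the following.

**Corollary 7.1.** *Consider mixtures with weights $w$ of $m$ multinomial distributions with $n$ trials and $k$ categories, in which any $k$ of the probability vectors are linearly independent. Distinct mixtures in this class always have distinct laws if and only if $n\ge n_k(w)$. For equal weights, this condition is $n\ge m$ when $k=2$, $(k-1)n\ge2m$ when $k$ is odd, and $kn>2m$ when $k\ge4$ is even.*

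## 8. Discussion

### 8.1. Fragility of the Savings

The savings depend on exact ties between weights. Lowering one of the smallest weights by any small amount and renormalizing makes the smallest weight unique. By Theorem 4.2, this restores the full bound $B(m,k)$. Knowing that the weights lie in a given nonempty open set therefore never reduces the worst-case group size.

### 8.2. Remaining Cases

We have not determined $n_k(w)$ when $k\ge4$ is even, $2(k-1)s(w)<2m-k$, and some weight is not an integer multiple of the smallest. In that range we have only the bounds (1) and (2).

Definition 3.1 also compares two mixtures from the same class. Our lower bounds hold against any larger class of competitors. For $k\ge4$, we do not know whether the upper bounds in Theorems 4.3 and 4.4 remain exact when the competitor has weights $w$ but is not $k$-independent.

## Appendix A. Additional Proofs

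**Proof of Lemma 5.1.** Suppose that two distinct mixtures in the class have the same image under $V_n$. Let $E$ be the span of all their components. The functionals $\mu\mapsto\mu(F)$, for measurable $F$, span $E^*$. Evaluating on rectangles therefore shows that the weighted sums of $n$th tensor powers agree in $E^{\otimes n}$.

Map $E$ to $\mathbb R^k$ by total mass together with $k-1$ further linear functionals. We need this map to keep distinct components distinct and to preserve $k$-independence within each mixture. Each of these finitely many conditions fails only on a proper algebraic subset of the choices. A generic choice gives the vectors $a_i$ and $b_i$.

Conversely, choose coordinates in which $\lambda$ is the sum of the entries. For small $\varepsilon>0$, the invertible linear map
$$z\mapsto\varepsilon z+(1-\varepsilon)\lambda(z)(1/k,\dots,1/k)$$
sends all the $a_i$ and $b_i$ to probability vectors. These are the required components. ∎

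**Proof of Lemma 5.2.** The support contains a minimal set $S$ for which the tensors $z^{\otimes e}$, $z\in S$, are dependent. Let $\rho=\dim\operatorname{span}S$. No two points of $Z$ are proportional, so $\rho\ge2$.

Corollary 10 of [9] concerns $N\ge2$ nonzero product tensors whose $l$th factors span a space of dimension $d_l$. It says that if $N\le1+\sum_l(d_l-1)$, then the tensors can be divided into two nonempty sets whose spans meet only in zero. A minimal dependent set has no such division. Hence $|S|\ge e(\rho-1)+2$, which exceeds $2\rho$.

If $\rho<k$, the span of $S$ contains at most $\rho$ points from each of the two sequences, so $|S|\le2\rho$. Therefore $\rho=k$. ∎

**Proof of Lemma 5.4.** Over $\mathbb C$, the entries of $\gamma_g^{\otimes n}$ span the functions $f/g^n$ with $\deg f\le(k-1)n$. By partial fractions, this space is also spanned by $1$ and the functions $(t-\tau)^{-e}$, where $\tau$ is a root of $g$ of multiplicity $r$ and $1\le e\le nr$. Now apply (3), noting that $\sigma$ has total mass zero. ∎

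The next two proofs use a version of the Hobby–Rice theorem with prescribed heights.

**Lemma A.1.** *Let $h_1,\dots,h_q>0$, and let $f_1,\dots,f_{q-1}$ be continuous real functions on $[0,T]$. There are points $0=x_0\le\dots\le x_q=T$ and a function $H$, equal to one of the constants $\pm h_a$ on each $(x_{a-1},x_a)$, such that $\int Hf_l=0$ for all $l$.*

*Proof.* For a unit vector $\xi\in\mathbb R^q$, put $x_a=T(\xi_1^2+\dots+\xi_a^2)$ and give the $a$th interval the sign of $\xi_a$. The resulting vector of $q-1$ integrals is a continuous odd function of $\xi$. By the Borsuk–Ulam theorem it vanishes somewhere. ∎

**Proof of Lemma 5.6.** Choose $0<\varepsilon<\min_iw_i$. Apply Lemma A.1 on $[0,2\pi]$ with the $2m$ heights
$$w_1-\varepsilon,\ \varepsilon,\ w_2-\varepsilon,\ \varepsilon,\ \dots,\ w_m-\varepsilon,\ \varepsilon$$
and a basis of the trigonometric polynomials of degree at most $m-1$.

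Regard $H$ as a function on the circle. If it changed sign only at points $\phi_1,\dots,\phi_{2r}$ with $r<m$, it would not be orthogonal to $\prod_l\sin((\theta-\phi_l)/2)$, which has degree $r$. So all $2m$ intervals are nondegenerate and their signs alternate. We may take the first sign to be positive.

Then $H+\varepsilon$ equals $w_i$ on $(x_{2i-2},x_{2i-1})$ and vanishes on the other intervals. For every trigonometric polynomial $f$ of degree at most $m-1$,
$$0=\int(H+\varepsilon)f'=\sum_iw_i\big(f(x_{2i-1})-f(x_{2i-2})\big).$$
Rotate so that none of the $2m$ angles equals $\pi$, and put $t=\tan(\theta/2)$. By (3) and (4), the resulting configuration has zeros of order at least $m-1$ at $\pm\mathrm i$. These are all of its $2m-2$ zeros. ∎

**Proof of Lemma 5.7.** Let $q=\kappa(w)$. Choose an order $c_1,\dots,c_{2m}$ with partial sums $S_i$, and indices $i_1<\dots<i_q$ at which these sums are nonzero and alternate in sign.

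Apply Lemma A.1 on $[0,1]$ with the heights $|S_{i_a}|$ and the functions $1,t,\dots,t^{q-2}$. If $H$ had fewer than $q-1$ sign changes, it would not be orthogonal to the monic polynomial with a root at each of them. So $x_0<\dots<x_q$, and after possibly changing the sign of $H$ we have $H=S_{i_a}$ on $(x_{a-1},x_a)$.

Set $i_0=0$ and $i_{q+1}=2m$. Place the mass $c_i$ at $x_a$ when $i_a<i\le i_{a+1}$. The resulting signed measure has distribution function $H$, so integration by parts shows that its moments of orders $0,\dots,q-1$ vanish.

It remains to separate coincident masses. The total mass $d_a=S_{i_{a+1}}-S_{i_a}$ at $x_a$ is nonzero for every $a$. The Jacobian $(e\,d_ax_a^{e-1})$ of the moments $1\le e\le q-1$ with respect to $x_0,\dots,x_q$ therefore has full row rank. Move each mass $c_i$ by $i\varepsilon$. For small $\varepsilon>0$, the implicit function theorem restores the vanishing moments by a small change in the $x_a$, and all $2m$ locations are then distinct. ∎

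**Proof of Lemma 5.9.** Let $a$ be the smallest entry, and let $b_1,\dots,b_s$ be the larger entries. The steps
$$+a,\ -b_1,+b_1,\ \dots,\ -b_s,+b_s,\ -a$$
produce $2s$ sign changes and return to zero. Append the remaining $m-s-1$ pairs alternately as $(-a,+a)$ and $(+a,-a)$. Each pair adds one sign change, so $\kappa(w)\ge m+s$.

Now suppose that all entries are integer multiples of $a$, and take an order that attains $\kappa(w)$. It has at least $\kappa(w)$ maximal blocks of consecutive partial sums with the same strict sign. Each block is entered by one step and left by another. A step of size $a$ cannot both leave one block and enter another, because the partial sums lie in $a\mathbb Z$. Counting entries and exits gives $2\kappa(w)\le2(m-s)+2\cdot2s$, so $\kappa(w)\le m+s$. ∎

## References

[1] E. Angelini, L. Chiantini and N. Vannieuwenhoven. Identifiability beyond Kruskal's bound for symmetric tensors of degree 4. *Rend. Lincei Mat. Appl.* 29, 2018.

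[2] A. Eremenko and A. Gabrielov. Rational functions with real critical points and the B. and M. Shapiro conjecture in real enumerative geometry. *Ann. of Math.* 155, 2002.

[3] Q. Gendron and G. Tahar. Différentielles abéliennes à singularités prescrites. *J. Éc. polytech. Math.* 8, 2021.

[4] C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16, 1965.

[5] S. Hundrieser, T. Manole, D. Litskevich and A. Munk. Local Poisson deconvolution for discrete signals. arXiv:2508.00824, 2025.

[6] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, 1966.

[7] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[8] J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 18, 1977.

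[9] B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 11, 2023. Numbering as in arXiv:2103.15633.

[10] T. Manole and N. Ho. Uniform convergence rates for maximum likelihood estimation under two-component Gaussian mixture models. arXiv:2006.00704, 2020.

[11] D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Trans. Inform. Theory* 61, 2015.

[12] A. Pinkus. A simple proof of the Hobby–Rice theorem. *Proc. Amer. Math. Soc.* 60, 1976.

[13] Y. Rabani, L. J. Schulman and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *Innovations in Theoretical Computer Science*, 2014.

[14] H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1963.

[15] R. A. Vandermeulen and R. Saitenmacher. Generalized identifiability bounds for mixture models with grouped samples. *IEEE Trans. Inform. Theory* 70, 2024. Numbering as in arXiv:2207.11164.

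[16] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47, 2019.

[17] U. Zannier. On Davenport's bound for the degree of $f^3-g^2$ and Riemann's existence theorem. *Acta Arith.* 71, 1995.
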